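# STAR SEARCH — THE SYMMETRIC CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A particle is hidden on one of $k\ge2$ half-lines that meet at the searcher's starting point. We show that every search plan, randomized or not, can be replaced by one that visits the directions cyclically with step lengths $h(n+U)$, where $h$ is nondecreasing and $U$ is a single uniform variable. At no distance does the replacement increase the expected search time averaged over the directions. This proves a conjecture of Kella (1993): cyclic nondecreasing plans suffice for every symmetric distribution. For a finitely supported symmetric distribution with rational data, an optimal plan can be computed in time polynomial in the size of the distance distribution and in $\log k$. With $k$ part of the input, the problem becomes NP-hard once a single direction may differ from the rest. We also find the best randomized competitive ratio when the distance is known to lie in $[1,B]$.

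## 1. Introduction

A searcher stands at the center of a star with $k$ directions and moves at unit speed until reaching a hidden particle. On a line there is no question of where to go next, since the two directions alternate. With three or more directions the order of the visits must be chosen together with their depths. If nothing distinguishes one direction from another, it is natural to take them in rotation and never make a step shorter than the previous one. Kella [12, Conjecture 4.1] conjectured that this loses nothing, whatever the distribution of the distance.

Three problems are treated. In Section 3 we prove the conjecture in a stronger form that involves no distribution: any plan is dominated, at all distances at once and on average over the directions, by a randomly shifted cyclic nondecreasing plan. The expected search time of the latter is a convex functional of a single monotone function.

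In Section 4 the distribution is known. For symmetric distributions with finite mean we give a necessary and sufficient condition for optimality, and for those with finite support an exact polynomial algorithm. We then show that one exceptional direction makes the problem NP-hard.

Section 5 concerns the game in which the searcher pays the ratio of time to distance. We find the optimal ratio and an optimal randomized plan for distances in $[1,B]$, and the exact leading correction as $B\to\infty$.

The problem on the line goes back to Bellman [6]. Beck and Newman [5] solved the game there, and Beck and Beck [4] studied particular symmetric distributions. For the star, Gal [8] proposed randomly shifted geometric plans and conjectured their optimality; see also Kao, Reif and Tate [11]. Kella proved optimality among mixtures of cyclic nondecreasing plans, and posed his conjecture to remove this restriction. Gal's conjecture was settled by Kao, Ma, Sipser and Yin [10], using a cyclicity statement whose detailed proof was recently given by Ma and Yin [17]. That proof is the closest earlier work. It treats Pareto distributions and uses their explicit form, and it leaves open the truncated distribution used by Schuierer [19]. Our theorem shows that a cyclic plan is optimal in that case too.

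Conditions under which it is optimal to exhaust each direction in one visit were found by Kella and by Alpern and Lidbetter [3]. For finite support, the problem is the weighted traveling repairman problem on a subdivided star. Dynamic programming solves it in time exponential in $k$ [1, 13]. On trees it is NP-hard and has an approximation scheme (Sitters [20, 21]). Deterministic search of a bounded star was analyzed by López-Ortiz and Schuierer [16]. Descriptions of randomized strategies by one function have appeared in online bidding [7, 15], and Krizanc [14] pools the turning points of several plans on the line, much as we do in Lemma 3.2. In those settings there is no order of directions to choose.

## 2. Preliminaries

Let $k\ge2$ and $K=\{1,\dots,k\}$. A **location** is a pair $(d,i)$ with $d>0$ and $i\in K$. A **search plan** $\varphi$ is any path in the star that starts at the origin and has speed at most one. This includes the oscillating plans of [12]. Let $T_\varphi(d,i)\le\infty$ be the time of the first visit to $(d,i)$. A **randomized plan** is a random such path.

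A **step** of length $t$ goes out to distance $t$ in one direction and returns. Let $\Phi_I$ be the set of **cyclic nondecreasing plans**. These consist of steps of lengths $t_n\ge0$, $n\in\mathbb Z$, not all zero, where $t_n\le t_{n+1}$, $\sum_{n\le0}t_n<\infty$, and step $n$ is in direction $n \pmod k$. Such a plan has a first step if $t_n=0$ for some $n$.

The **delay** of a possibly randomized plan is
$$
W_\varphi(d)=\frac12\sum_{i\in K}\big(ET_\varphi(d,i)-d\big). \tag{2.1}
$$
It is nondecreasing in $d$. A random location $(D,I)$ is **symmetric** if $I$ is uniform on $K$ and independent of $D$. If $F$ is the distribution function of $D$, then
$$
ET_\varphi(D,I)=ED+\frac2k\int W_\varphi\,dF. \tag{2.2}
$$

A **counting function** is a nondecreasing left continuous map $N:(0,\infty)\to(-\infty,\infty]$ that is finite and integrable near $0$ and tends to $\infty$ at $\infty$. Its inverse is $h(s)=\sup\{x\mid N(x)\le s\}$, with $\sup\emptyset=0$. Thus $h(s)\ge x$ if and only if $N(x)\le s$, and
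$$
H(s):=\int_{-\infty}^s h(v)\,dv=\int_0^\infty(s-N(x))^+dx<\infty .
$$
For real $u$, let $\psi_u\in\Phi_I$ be the plan with $t_n=h(n+u)$. Put $\omega(z)=\sum_{j=0}^{k-1}(z+j)^+$, with $\omega(-\infty)=0$, and
$$
C_N(d)=\sum_{j=0}^{k-1}H(N(d)+j)=\int_0^\infty\omega\big(N(d)-N(x)\big)\,dx . \tag{2.3}
$$
If $N(d)=\infty$ we set $C_N(d)=\infty$. The function $\omega$ is nondecreasing, convex and $k$-Lipschitz. In particular $C_N(d)$ is convex in $N$. It does not change when a constant is added to $N$.

**LEMMA 2.1:** *If $U$ is uniform on $[0,k)$, then $ET_{\psi_U}(d,i)=d+\frac2kC_N(d)$ for every location $(d,i)$.*

*Proof:* If $N(d)=\infty$, both sides are infinite. Otherwise let $V$ be the smallest number $n+U\ge N(d)$ with $n\equiv i\pmod k$. It is uniform on $[N(d),N(d)+k)$, and $T_{\psi_U}(d,i)=d+2\sum_{l\ge1}h(V-l)$. Finally,
$$
\int_{N(d)+j}^{N(d)+j+1}\sum_{l\ge1}h(v-l)\,dv=H(N(d)+j).\qquad ∎
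$$

Every $\varphi\in\Phi_I$ has the counting function $N(x)=\inf\{n\mid t_n\ge x\}$. The corresponding plans $\psi_u$ differ from $\varphi$ only by a rotation of the directions, so $W_\varphi=C_N$.

## 3. On a Conjecture of Kella

Our main result is as follows.

**THEOREM 3.1:** *For every search plan $\varphi$, randomized or not, there is a counting function $N$ with $C_N\le W_\varphi$. Equivalently, with $U$ uniform on $[0,k)$,*
$$
ET_{\psi_U}(d,i)\le\frac1k\sum_{j\in K}ET_\varphi(d,j)\qquad\text{for all } d>0,\ i\in K. \tag{3.1}
$$

Integrating (3.1) and choosing a value of $U$ that does at least as well as the average gives Kella's conjecture.

**COROLLARY 3.1:** *For every symmetric distribution and every search plan $\varphi$, some nonrandomized $\psi\in\Phi_I$ satisfies $ET_\psi(D,I)\le ET_\varphi(D,I)$.*

We prove the theorem through two lemmas on a finite set $X$ of distances. The first removes decreases in the step lengths. The second merges the resulting plans into one counting function.

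A **word** is a finite sequence of letters from $X$ in which $\max X$ occurs at least $k$ times. For a word $w$ and $d\in X$, let
$$
c_w(d)=\sum_{j=1}^k\big(\text{sum of the letters preceding the $j$th letter that is}\ \ge d\big). \tag{3.2}
$$

**LEMMA 3.1:** *For every word $w$ there is a convex combination of functions $c_v$, with each $v$ a nondecreasing word, that is at most $c_w$ throughout $X$.*

*Proof:* Suppose that $w=P\,b\,a\,S$, where $a<b$ are letters and $P,S$ are strings. Exchanging, deleting and lengthening produce the words
$$
w^1=P\,a\,b\,S,\qquad w^2=P\,b\,S,\qquad w^3=P\,b\,b\,S .
$$
Order words first by length, then by decreasing sum of letters, and then by number of inversions. Each $w^r$ precedes $w$, and a word has finitely many predecessors. By induction it suffices to find a convex combination of the differences $\Delta_r=c_{w^r}-c_w$ that is nowhere positive.

Let $q(d)$ be $k$ minus the number of letters $\ge d$ in $P$. This is nondecreasing in $d$. If $d\le a$ and $q(d)\le1$, then all three differences vanish. If $d>a$, then clearly $\Delta_2(d)\le0$. So when $q(a)\le1$ we may use $w^2$ alone. Assume from now on that $q(a)\ge2$.

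Consider $d$ with $q=q(d)\ge2$. The string $S$ contains at least $q-1$ copies of $\max X$. Let $\sigma_r$ be the sum of the letters of $S$ preceding its $r$th letter $\ge d$, and put $\sigma(d)=\sigma_{q-1}$. Raising $d$ does not decrease $q$ and does not enlarge the set of letters counted. Hence $\sigma(d)$ is nondecreasing.

Only the last $q$ terms of (3.2) can change. Subtract the sum of $P$ from each of them. For $d\le a$ these terms of $c_w(d)$ are
$$
0,\quad b,\quad a+b+\sigma_1,\ \dots,\ a+b+\sigma_{q-2},
$$
and for $a<d\le b$ they are
$$
0,\quad a+b+\sigma_1,\ \dots,\ a+b+\sigma_{q-1}.
$$
Passing to $w^1$ replaces the term $b$ of the first list, or the term $0$ of the second, by $a$. In both cases the list for $w^2$ is $0,b+\sigma_1,\dots,b+\sigma_{q-1}$, and the list for $w^3$ is $0,b,2b+\sigma_1,\dots,2b+\sigma_{q-2}$. For $d>b$, all $q$ letters concerned lie in $S$. We obtain:

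| | $\Delta_1$ | $\Delta_2$ | $\Delta_3$ |
|---|---|---|---|
| $d\le a$ | $-(b-a)$ | $\sigma(d)-(q-2)a$ | $(q-2)(b-a)$ |
| $a<d\le b$ | $a$ | $-(q-1)a$ | $(q-1)(b-a)-b-\sigma(d)$ |
| $d>b$ | $0$ | $-qa$ | $q(b-a)$ |

Therefore
$$
\sigma(a)\Delta_1+(b-a)\Delta_2+a\Delta_3=
\begin{cases}
(b-a)\,[\sigma(d)-\sigma(a)] & \text{if } d\le a,\\
a\,[\sigma(a)-\sigma(d)-b] & \text{if } a<d\le b,\\
0 & \text{if } d>b.
\end{cases} \tag{3.3}
$$
Since $\sigma$ is nondecreasing, the right side is never positive. The three weights are nonnegative and do not depend on $d$. Dividing by their sum $\sigma(a)+b$ finishes the proof. ∎

**LEMMA 3.2:** *If $W_\varphi$ is finite on $X$, there is a counting function $N$ with $C_N\le W_\varphi$ on $X$. It is constant on $(0,\min X]$, finite at $\max X$, and infinite beyond $\max X$.*

*Proof:* Almost surely the path visits all of $X\times K$ in finite time. Stop it then. Only finitely many of its excursions from the origin reach distance $\min X$. Recording the largest element of $X$ reached in each of them gives a word $w$.

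For $d\in X$, the $k$ locations $(d,i)$ are first visited in distinct excursions, each with a letter $\ge d$. A completed excursion lasts at least twice its letter. Hence
$$
\frac12\sum_{i\in K}\big(T_\varphi(d,i)-d\big)\ge c_w(d),\qquad d\in X. \tag{3.4}
$$

Deleting a $(k+1)$st copy of a letter from a nondecreasing word does not increase (3.2). So in Lemma 3.1 we may take $v$ from the finite set $\mathcal V$ of nondecreasing words in which no letter occurs more than $k$ times.

The vectors in $\mathbb R^X$ that dominate a convex combination of $\{c_v\mid v\in\mathcal V\}$ form a closed convex set. This set contains the left side of (3.4) almost surely, and so it contains its mean. Thus $\sum_v\pi_vc_v\le W_\varphi$ on $X$ for some probability vector $\pi$.

Let $N_v(x)$ be the number of letters of $v$ smaller than $x$ if $x\le\max X$, and $\infty$ otherwise. This is the counting function of the cyclic plan that follows $v$ and then repeats $\max X$. Hence $C_{N_v}=c_v$ on $X$. By convexity, $N=\sum_v\pi_vN_v$ has the required properties. ∎

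To complete the proof of Theorem 3.1, write $W=W_\varphi$. We may assume that $W$ is finite somewhere. Let $b=\sup\{d\mid W(d)<\infty\}$, and take finite sets $X_1\subset X_2\subset\cdots$ whose union $X_\infty$ is a dense subset of $(0,b)$. Fix $d_0\in X_1$. Let $N_m$ be given by Lemma 3.2 for $X_m$, shifted so that $N_m(d_0)=0$.

Since $\omega(z)\ge kz$ for $z\ge0$,
$$
kx\,[N_m(d)-N_m(x)]\le C_{N_m}(d)\le W(d),\qquad 0<x<d\in X_m. \tag{3.5}
$$
Taking first $d=d_0$ and then $x=d_0$ shows that on each compact subset of $(0,b)$ the $N_m$ are uniformly bounded for large $m$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $\tilde N$, finite on $(0,b)$ and infinite elsewhere. Fatou's lemma gives
$$
\int_0^\infty\omega\big(\tilde N(d)-\tilde N(x)\big)\,dx\le W(d),\qquad d\in X_\infty. \tag{3.6}
$$

Put $N(x)=\tilde N(x-)$, which equals $\tilde N(x)$ almost everywhere. Approach any finite $d\le b$ strictly from below through $X_\infty$. Monotone convergence in (3.6) and the monotonicity of $W$ give $C_N(d)\le W(d)$, with $C_N$ defined by the integral in (2.3). For $d>b$ this inequality is trivial.

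It remains to check that $N$ is a counting function. It is integrable near $0$ because $C_N(d_0)<\infty$. If $\sup N$ were finite, we could choose $d$ with $N(d)>\sup N-\frac12$. The integrand in (2.3) would then be at least $\omega(-\frac12)>0$ everywhere, giving $C_N(d)=\infty$. But $\sup N<\infty$ forces $b=\infty$, so that $W(d)<\infty$, a contradiction. ∎

**Remarks:**

1. Kella's proof of [12, Lemma 3.1] deletes or lengthens a step, and Ma and Yin [17] use deletions and exchanges. The new point in (3.3) is that the three moves can be mixed with weights that work at every distance.

2. Sorting the steps does not suffice, and Theorem 3.1 needs randomization even if $\varphi$ has none. Take $k=3$ and the word $(2,1,10,10,10)$, sending each step to a least explored direction. The delays at $1,2,10$ are $5,16,39$. A plan in $\Phi_I$ that matches the last of these has steps shorter than $10$ of total length at most $3$. To match the first two, it needs two such steps of length at least $1$, one of them of length at least $2$. These steps are therefore $1,2$, and its delay at $2$ is at least $17$.

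3. If $\varphi$ is a sequence of steps with a first step, then $\psi$ in Corollary 3.1 may be chosen with a first step. Indeed, $W$ is then constant on some interval $(0,\epsilon]$. Taking the $X_m$ in $[\epsilon,b)$, with $\epsilon\in X_1$, makes $N$ constant on that interval.

4. If $E(1/D)<\infty$, minimizing $E[T_\varphi(D,I)/D]$ amounts to minimizing the expected time under a reweighted symmetric distribution. So the corollary also applies to the expected ratios considered in [10, 17, 19].

## 4. Optimal Search Plans for a Known Distribution

A plan is **optimal** if it minimizes $ET_\varphi(D,I)$ over all search plans.

**THEOREM 4.1:** *Let $(D,I)$ be symmetric with $ED<\infty$.*

(a) *There is an optimal plan in $\Phi_I$.*

(b) *A plan in $\Phi_I$ with steps $t_n$ and finite expected time is optimal if and only if it is not improved by any plan in $\Phi_I$ whose steps satisfy $t_n\le t_n'\le t_{n+1}$ for all $n$.*

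(c) *Suppose that $D$ takes the rational values $x_1<\dots<x_m$ with rational probabilities $p_1,\dots,p_m$. Then an optimal plan, specified by the number of steps of each length, can be computed in time polynomial in $\log k$ and the binary length of these data.*

*Proof:* (a) The set of paths is compact under locally uniform convergence, and $T_\varphi(d,i)$ is lower semicontinuous in $\varphi$. By Fatou's lemma an optimal path exists. Now apply Corollary 3.1.

(b) Necessity is clear. For sufficiency, put $J(N)=\int C_N\,dF$ and let $N$ be the counting function of the given plan. If the plan is not optimal, Corollary 3.1 gives a counting function $N'$ with $J(N')<J(N)$.

For a positive integer $r$, let $N_r=\max\{N-r,\min\{N',N+r\}\}$, which is again a counting function. For $F$-almost every $d$, both $N(d)$ and $N'(d)$ are finite. If $N(x)<\infty$, then $N_r(d)-N_r(x)$ lies between $N(d)-N(x)$ and $N'(d)-N'(x)$, and tends to the latter as $r\to\infty$. Points $x$ with $N(x)=\infty$ contribute nothing to $C_{N_r}(d)$. Dominated convergence therefore gives $J(N_r)<J(N)$ for some $r$.

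Now set
$$
M=\Big(1-\frac1{2r}\Big)N+\frac1{2r}(N_r-r).
$$
Then $N-1\le M\le N$, and $J(M)<J(N)$ by convexity. For $0\le u<1$, the plans $\psi_u$ belonging to $M$ have their $n$th step in $[t_n,t_{n+1}]$. By Lemma 2.1 and symmetry, their average expected time is $ED+\frac2kJ(M)$. So one of them is an improvement.

(c) By the proof of Lemma 3.2, some word in $\mathcal V$, followed cyclically, is optimal. With $x_0=0$ and $N_l=N(x_l)$, formula (2.3) reduces the problem to minimizing
$$
\sum_{l=1}^m\sum_{r=1}^m p_l\,(x_r-x_{r-1})\,\omega(N_l-N_r) \tag{4.1}
$$
over the integers $0=N_1\le N_2\le\dots\le N_m\le km$. The plan makes $N_{l+1}-N_l$ steps of length $x_l$ for $l=1,\dots,m-1$, and then $k$ steps of length $x_m$.

Ahuja, Hochbaum and Orlin [2] show how to minimize a sum of convex functions of pairwise differences of $m$ integer variables, subject to bounds on the variables and their differences. If the bounds have size at most $L$, the number of operations and function evaluations is polynomial in $m$ and $\log L$. Here $L=km$. At an integer $z$, the value $\omega(z)$ is $0$ for $z\le-k$, $\binom{z+k}2$ for $-k\le z\le0$, and $kz+\binom k2$ for $z\ge0$. This proves (c). ∎

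The next result shows that symmetry cannot be relaxed in (c), even in one direction, unless P = NP.

**THEOREM 4.2:** *Consider finitely supported distributions with rational data written in binary, listed atom by atom, whose restrictions to all directions but one are identical. With the number of directions part of the input, it is NP-hard to decide whether the minimal expected search time is below a given number.*

*Proof:* We reduce from the NP-complete problem PARTITION [9]: given positive integers $a_1,\dots,a_n$ with sum $A$, decide whether some of them add up to $A/2$.

We do not normalize the masses. It suffices to consider plans in which each step ends at an atom not found before. The expected time is an increasing affine function of the **cost**
$$
\sum_{\text{steps}}(\text{length of the step})\times(\text{mass not found by the end of the step}).
$$

*The instance.* There are $k=3n+1$ ordinary directions and one special direction. Let $\tau>0$ be small, and put
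$$
Q=12n^2,\qquad R_s=Q^{k-1-s}\ \ (1\le s<k),\qquad R_k=R_{k+1}=0,\qquad g_s=R_s-R_{s+1}.
$$
Thus $g_1>\dots>g_k=0$. Define
$$
y_1=0,\qquad y_{s+1}=y_s+\frac{k(g_s-g_{s+1})}{k-s-1/2}\quad(1\le s<k). \tag{4.2}
$$

Each ordinary direction has total mass $\tau^{-6}$. We describe an atom on it by a pair $(y,g)$, meaning that its distance is $1+\tau^6y$ and the mass beyond it is $g$. The atoms are $(y_s,g_s)$ for $1\le s\le k$ and, for each $s=3j-2$ with $1\le j\le n$, a **variant**
$$
\Big(y_s+\frac{k\tau a_j+\tau^4a_j\theta_j}{k-s},\ g_s-\tau a_j\Big),\qquad \theta_j=(j-1)(2j-1)+\tfrac12 .
$$

On the special direction, distances and masses are measured in units of $\tau^3$. For each $j$ it has three atoms:

| distance | mass |
|---|---|
| $2j-1$ | $(2j-1)g_{3j-2}+\tau\alpha_j+\tau^2\beta_j$ |
| $2j-1+\tau a_j$ | $2\tau a_jR_{3j-1}$ |
| $2j$ | $(2j+1)R_{3j}$ |

Here
$$
\alpha_j=a_j\big(R_{3j-1}-2j+\tfrac32\big),\qquad \beta_j=\frac{a_j}2\Big(\sum_{i>j}a_i-\sum_{i<j}a_i\Big).
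$$

Each plan has polynomially many steps. Its cost is a Laurent polynomial in $\tau$ of bounded degree. Over all plans, the coefficients have a common denominator and a common bound with polynomially many bits. We can therefore choose $\tau$ with polynomially many bits so that the instance is well defined, costs compare lexicographically by their coefficients, and the terms of order $\tau^6$ and higher total less than $\tau^5/100$ in absolute value. We discard those terms and minimize order by order.

*The ordinary steps.* The first visits to the ordinary directions cost at least $\binom k2\tau^{-6}$. Any other step made before the last of them adds at least $\tau^{-3}$. Without such a step the total cost is $\binom k2\tau^{-6}+O(1)$. So the first $k$ steps visit the $k$ ordinary directions. If the $s$th ends at $(y^{(s)},g^{(s)})$, they cost a constant plus
$$
\sum_{s=1}^k\big[(k-s)(y^{(s)}+g^{(s)})+g^{(s)}\big].
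$$
Since $y+g$ increases with the distance, we may arrange these steps in nondecreasing order of length.

Afterwards the remaining mass is $O(1)$, so extending an ordinary step to the end of its direction costs only $O(\tau^6)$. We may thus assume that the later ordinary steps exhaust their directions. These steps have equal lengths, so we may take them in order of nonincreasing remaining mass. They add $\sum_s(s-1)g^{(s)}$ to the cost. Apart from a constant and the terms involving the special direction, which are $O(\tau^3)$, the cost is now
$$
\sum_{s=1}^k\big[(k-s)y^{(s)}+kg^{(s)}\big]. \tag{4.3}
$$
By (4.2), the quantity $(k-s)y_r+kg_r$ has its unique minimum over $r$ at $r=s$. So step $s$ ends at $(y_s,g_s)$ or at its variant. Put $u_j=1$ if step $3j-2$ uses the variant, and $u_j=0$ otherwise. Then (4.3) is a constant plus $\tau^4\sum_ja_j\theta_ju_j$.

There are $k-1$ later ordinary steps. Call the period after $s-1$ of them, and before the next, **slot** $s$, where $1\le s\le k$. Up to a constant, and in units of $\tau^3$, the rest of the cost consists of:

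- $ws$ for each special atom of mass $w$ found in slot $s$;
- $z\big(R_s-\tau\sum_{j:\,3j-2\ge s}a_ju_j\big)$ for each special step of length $z$ in slot $s$.

*Order $\tau^3$.* At this order the special atoms lie at $z=1,\dots,2n$. Give the atom $2j-1$ the window of slots $\{3j-2,3j-1\}$, and the atom $2j$ the window $\{3j\}$. If the window of $z$ begins at $s_0$ and ends at $s_1$, its mass satisfies
$$
zR_{s_1}<w\le3nR_{s_0}.
$$
If $z$ is found after its window, adding a step of length $z$ in slot $s_1$ lowers the cost.

If some atom is found before its window, let $z$ be the farthest such atom. The step that finds it ends there. Shorten this step by one, and add a step of length $z$ in slot $s_0$. This saves at least $QR_{s_0}$ and adds at most $zR_{s_0}+3nw\le11n^2R_{s_0}$, so it also lowers the cost.

Hence each of these atoms is found in its window by a step of its own, and there are no other special steps. Say that the atom $2j-1$ is found in slot $3j-2+e_j$, where $e_j\in\{0,1\}$. At this order its mass is $(2j-1)(R_{3j-2}-R_{3j-1})$, so all choices of $e$ have the same cost.

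*Order $\tau^4$.* Put $f_j=1$ if the step that finds $2j-1$ continues to $2j-1+\tau a_j$, and $f_j=0$ otherwise. The total length of the special steps in slots $1,\dots,3j-2$ is
$$
Z_j=(j-1)(2j-1)+(1-e_j)(2j-1+\tau a_jf_j)+\tau\sum_{i<j}a_if_i ,
$$
and the terms containing $u_j$ add up to $\tau^4a_ju_j(\theta_j-Z_j)$. The coefficient of $\tau^4$ is therefore a constant plus the sum over $j$ of
$$
a_jf_j\big[R_{3j-2+e_j}-2(2-e_j)R_{3j-1}\big]+a_ju_j\big[\tfrac12-(2j-1)(1-e_j)\big]+\alpha_je_j .
$$
For given $e_j$, this is minimized exactly when $f_j=e_j$ and $u_j=1-e_j$. The minimum is $a_j(\frac32-2j)$ for both values of $e_j$.

*Order $\tau^5$.* Put $S=\sum_ja_je_j$. Up to a constant, the coefficient is
$$
-\sum_{i<j}a_ia_je_i(1-e_j)+\sum_j\beta_je_j=-\tfrac12S(A-S). \tag{4.4}
$$
Its minimum is $-A^2/8$ if a partition exists, and is at least $-(A^2-1)/8$ otherwise.

Let $\Gamma$ be the cost of the plan just described with $e=0$, which can be computed directly. A partition exists if and only if the minimal cost is below $\Gamma-\tau^5(A^2/8-1/16)$. ∎

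**Remarks and Special Cases:**

1. For finite support, Theorem 4.1(b) is an instance of the principle that local minima of discrete convex functions such as (4.1) are global; see Murota [18].

2. Let $b<\infty$ be the right end of the support of $D$, and apply (b) to the exhaustive plan $\dots,0,0,b,b,\dots$. Its only competitors insert one initial step of length $t\le b$. Hence exhaustive search of a symmetric star is optimal if and only if
$$
t\,[k-F(t)]\ge(k-1)\,b\,F(t)\qquad\text{for all } 0<t<b .
$$
This recovers the symmetric case of the criterion in [3].

## 5. Gal's Game on a Bounded Star

For $B>1$, let
$$
v_k(B)=\inf_\varphi\ \sup_{1\le d\le B,\ i\in K}\frac{ET_\varphi(d,i)}d ,
$$
where $\varphi$ ranges over all randomized plans. Write $v_k(B)=1+2c(B)/k$.

The function $\Lambda(z)=z^{-1}\sum_{j=0}^{k-1}e^{jz}$ has a unique minimizer $\lambda$ on $(0,\infty)$, and $\Lambda''(\lambda)>0$. Gal's plan has $h(s)=e^{\lambda s}$. By Lemma 2.1 its ratio is $v_k=1+2\Lambda(\lambda)/k$ at every location, so $c(B)\le\Lambda(\lambda)$.

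For $c\ge\binom k2$, define a continuous function $y_c$ by
$$
y_c(x)=\frac ck-\frac{k-1}2-x\quad(x\le0),\qquad c\,y_c'(x)=-\sum_{j=0}^{k-1}y_c(x-j)\quad(x\ge0). \tag{5.1}
$$
It is obtained by elementary integration on successive unit intervals. It is continuously differentiable, also at $0$.

**THEOREM 5.1:** (a) *For every $B>1$ there is exactly one $c>\binom k2$ for which $y_c$ has a first zero $M$ and $y_c'(M)=-1/B$. For this $c$ we have $v_k(B)=1+2c/k$. The plan $\psi_U$ with $h(s)=-By_c'(M-s)$ for $s\ge0$, and $h(s)=0$ for $s<0$, attains this ratio.*

(b) *For fixed $k$, as $B\to\infty$,*
$$
v_k(B)=v_k-\frac{\pi^2\lambda^2\Lambda''(\lambda)}{k\ln^2B}+O\Big(\frac1{\ln^3B}\Big). \tag{5.2}
$$

In particular, (b) gives another proof of Gal's conjecture. Both parts rest on a comparison of Collatz–Wielandt type.

**LEMMA 5.1:** *Let $N_0$ be a counting function that is constant on $(0,1]$, finite at $B$, and infinite beyond $B$. Then*
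$$
\inf_{1\le d\le B}\frac{C_{N_0}(d)}d\le c(B)\le\sup_{1\le d\le B}\frac{C_{N_0}(d)}d .
$$

*Proof:* The upper bound follows from Lemma 2.1. For the lower bound, take a randomized plan $\varphi$ with $W_\varphi(B)<\infty$, and let $N$ be given by Theorem 3.1. Replacing $N$ by $\max\{N,N(1)\}$ does not increase $C_N$ on $[1,B]$, so assume that $N$ is constant on $(0,1]$.

Given $\epsilon>0$, choose $d\in[1,B]$ at which $N-N_0$ is within $\epsilon$ of its supremum over $(0,B]$. Then
$$
N(d)-N(x)\ge N_0(d)-N_0(x)-\epsilon\qquad\text{for all } x\le B.
$$
By (2.3), $W_\varphi(d)\ge C_N(d)\ge C_{N_0}(d)-kB\epsilon$. Divide by $d$ and let $\epsilon\to0$. ∎

*Proof of Theorem 5.1:* (a) Suppose that $y_c$ has a first zero $M>0$. By (5.1), $y_c'<0$ on $(-\infty,M]$, and differentiating gives $y_c''>0$ on $(0,M]$. Put $B_c=-1/y_c'(M)$, and define $h$ as in the theorem with $B=B_c$. It increases continuously and strictly from $1$ to $B_c$ on $[0,M]$, and is constant thereafter. Also $H(s)=B_c\,y_c(M-s)$ for $s\ge0$. So (5.1) becomes
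$$
\sum_{j=0}^{k-1}H(s+j)=c\,h(s),\qquad 0\le s\le M .
$$
Thus $C_N(d)=cd$ on $[1,B_c]$, and Lemma 5.1 gives $c(B_c)=c$. This proves uniqueness and optimality.

It remains to see that $B_c$ takes every value above $1$. Both $y_c(x)$ and $y_c'(x)$ are continuous in $(c,x)$, and the first zero is simple. So the set of $c>\binom k2$ for which a zero exists is open, and $B_c$ is continuous on it. At $c=\binom k2$ there is a simple zero at $0$. Hence this set contains a maximal interval $\big(\binom k2,c^*\big)$, and $B_c\to1$ at its left end.

We have $c^*\le\Lambda(\lambda)$, since $c=c(B_c)$. As $c\uparrow c^*$, the zero $M$ tends to infinity, for otherwise $y_{c^*}$ would have a zero. Since $cB_c\ge H(M)\ge M$, we get $B_c\to\infty$.

(b) The function $\theta^{-1}\operatorname{Im}\Lambda(\rho+i\theta)$ is real analytic near $(\rho,\theta)=(\lambda,0)$, is even in $\theta$, and equals $\Lambda'(\rho)$ at $\theta=0$. By the implicit function theorem, for small $\theta>0$ there is $z=\rho+i\theta$, with $\rho=\lambda+O(\theta^2)$, at which $\Lambda$ is real. Its value there is
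$$
c_\theta=\Lambda(\lambda)-\tfrac12\Lambda''(\lambda)\theta^2+O(\theta^3). \tag{5.3}
$$

The function $Y(s)=\theta^{-1}\operatorname{Im}e^{zs}$ satisfies
$$
\sum_{j=0}^{k-1}Y(s+j)=c_\theta Y'(s),\qquad Y(0)=0,\qquad Y'(0)=1 .
$$
Put $\alpha=\arg z$ and $S=(\pi-2\alpha)/\theta$. Since $Y''(s)$ has the sign of $\sin(\theta s+2\alpha)$, for small $\theta$ the derivative $Y'$ increases on $[0,S]$ and decreases on $[S,S+k]$. Moreover,
$$
Y'(S)=e^{\rho S},\qquad Y'(S-k)=e^{\rho(S-k)}\frac{\sin(\alpha+k\theta)}{\sin\alpha}\ge e^{\rho(S-k)} .
$$

Apply Lemma 5.1 to the counting function whose inverse is $h(s)=Y'(\min\{s,S'\})$ for $s\ge0$, and $h(s)=0$ for $s<0$.

- If $S'=S$, then $H\ge Y$ on $[0,S+k]$, so $C_{N_0}(d)\ge c_\theta d$ on $[1,Y'(S)]$.
- If $S'=S-k$, then $H\le Y$ on $[0,S]$, so $C_{N_0}(d)\le c_\theta d$ on $[1,Y'(S-k)]$.

Since $c(\cdot)$ is nondecreasing,
$$
c\big(e^{\rho(S-k)}\big)\le c_\theta\le c\big(e^{\rho S}\big).
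$$
Both exponents equal $\pi\lambda/\theta+O(1)$. Hence, for a suitable constant $L$ and all large $B$, the number $c(B)$ lies between the values of $c_\theta$ at $\theta=\pi\lambda/(\ln B\pm L)$. Now (5.2) follows from (5.3). ∎
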